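\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\Sph}{\mathrm{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The NP-Hardness Threshold of Minimum Energy State Estimation\\ on Products of Embedded Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a system on a group orbit is linear in embedding coordinates, its state can be estimated by projecting a Kalman estimate onto the orbit.
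The energy of the result is at most $\kappa$ times the minimum, where $\kappa$ is the condition number of the Hessian of the value function.
This paper determines how much of the excess $\kappa-1$ can be removed in polynomial time, for worst-case data, when the state consists of many copies of a fixed closed semialgebraic orbit in $\R^p$.
For every such orbit, an explicit variational formula gives a threshold: a randomised estimator attains every energy ratio above it, and every ratio below it is NP-hard.
The threshold exceeds one unless the orbit is affine.
For the worst orbits in $\R^p$, the removable fraction of the excess is $(2+o(1))\ln p/p$ as $p\to\infty$, uniformly in $\kappa$, so that projection is asymptotically the best efficient method unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
The fraction lies between $1/2$ and $2/\pi$ for unit quaternions, and is below $0.471$ for rotation matrices and poses.
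\end{abstract}

\section{Introduction}

Many estimation problems in robotics and aerospace have dynamics and measurements that are linear in the coordinates of an ambient Euclidean space, although the state is confined to a curved manifold.
A long-standing approach is to run a linear filter and then normalise its output \cite{AH,CBO}, at some cost in optimality.
Van Goor and Mahony \cite{vGM} proposed to remove this cost.
They observed that the value function of Mortensen's minimum energy filter \cite{Mortensen} is exactly quadratic in the ambient space, and derived a Lie-group observer that follows a critical point of its restriction to the manifold.
A critical point need not be a minimiser, and the energy of that observer can exceed the minimum by an unbounded factor (Remark~\ref{rem:tracking}).
This leaves the question of how much of the loss caused by projection any efficient method can recover.

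For a fixed semialgebraic manifold, the value function can be minimised by algebraic elimination.
The question concerns systems of growing size, such as $N$ vehicles with coupled measurements.
Quadratic optimisation over orthogonal groups and Stiefel manifolds is known to be NP-hard \cite{LLT,Nemirovski}.
Sharp approximation ratios are known for \emph{maximising} homogeneous positive semidefinite forms.
Over $\{\pm1\}^N$, Nesterov \cite{Nesterov} attained the ratio $2/\pi$, and Bri\"et, Regev and Saket \cite{BRS}, building on \cite{GRSW}, showed that it is NP-hard to do better.
Approximation algorithms for products of orthogonal groups and for general convex bodies appear in \cite{BKS,BLN}.
State estimation instead \emph{minimises} a quadratic with a linear term, and the linear term changes the answer even for $\{\pm1\}^N$ (Remark~\ref{rem:nesterov}).
To our knowledge, the best ratio for this problem on products of orbits has not been determined.

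In this paper, we consider systems of the class in \cite{vGM} on a product $\calM_0^N$, where $\calM_0\subset\R^p$ is a fixed closed orbit that is semialgebraic over the rationals, and the Hessian of the value function has condition number at most a fixed $\kappa>1$.
Projection guarantees $\kappa$ times the minimum energy.
Our contributions are the following.
\begin{itemize}
\item We identify a threshold $\rho=\kappa-\theta(\kappa-1)$, depending on $\calM_0$ and $\kappa$.
Given the output of the linear filter, every ratio above $\rho$ is attained in randomised polynomial time (Theorem~\ref{thm:design}), while every ratio below $\rho$ is NP-hard (Theorem~\ref{thm:hard}).
\item We show that the infimum of the recoverable fraction $\theta$ over orbits in $\R^p$ is $(2+o(1))\ln p/p$, uniformly in $\kappa$ (Theorem~\ref{thm:law}).
An orbit of $\SO(2)$ is asymptotically extremal.
\item We prove $1/2\le\theta\le2/\pi$ for spheres, including the unit quaternions, and $\theta<0.471$ for the matrix groups $\SO(3)$ and $\SE(3)$ (Theorem~\ref{thm:attitude}).
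\end{itemize}

The lower bound uses the label cover subspace of \cite{BRS,GRSW}.
The plan of turning the local distributions of a semidefinite relaxation into a matching hard instance is due to Raghavendra \cite{Raghavendra}, although the Unique Games Conjecture is not needed here.

\section{Preliminaries}

The Euclidean norm is $|x|$, the largest absolute entry is $\|x\|_\infty$, and $|x|_H^2:=\langle Hx,x\rangle$.
Matrices carry the trace inner product.
The letter $g$ denotes a standard Gaussian scalar or vector, and $c_0:=\sqrt{2/\pi}$ is the mean absolute value of such a scalar.
For $\kappa>1$ we always write $k:=\kappa-1$.
Completing the square gives
\begin{align}\label{eq:square}
k|x-z|^2+|z|^2=\tfrac{k}{\kappa}|x|^2+\kappa\left|z-\tfrac{k}{\kappa}x\right|^2 .
\end{align}

An orbit $\calM_0=\mathbf{G}_0\mathring\xi\subset\R^p$ of a matrix Lie-group is \emph{admissible} if it is closed, $\mathring\xi$ is rational, and it is defined by polynomial equations and inequalities with rational coefficients.
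It need not be compact.
We write $d(x)$ for the distance from $x$ to $\calM_0$ and $\Pi(x)$ for a nearest point.
On $(\R^p)^N$, the map $\Pi$ acts block by block.

In statements about running time, $\calM_0$, a rational $\kappa$ and the target ratio are fixed, the inputs are rational, and points of the manifold are returned to any requested number of bits.
Since $p$ is fixed, $d(x)$ and $\Pi(x)$ are computable in polynomial time, and $\log(1/d(x))$ is polynomially bounded in the size of $x$ when $d(x)\ne0$ \cite{BPR}.

\section{Problem Description}

Let $\calM_0$ be admissible, and let $\calM=\calM_0^N\subset\R^m$ with $m=pN$.
This is an orbit of $\mathbf{G}_0^N$.
Consider the system
\begin{align}\label{eq:system}
\dot\xi&=-U_t\xi+B_t\mu, & y&=C_t\xi+\nu,
\end{align}
where $U_t$ belongs to the Lie-algebra of $\mathbf{G}_0^N$, the matrices $U_t,B_t,C_t$ are known, and $\mu,\nu$ are unknown error signals.

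\subsection{Minimum Energy Filtering}

Given $\xi_0\in\calM$ and positive definite gains $H_0,Q_t,R_t$, the \emph{value function} $V_t(\xi)$ is the minimum of
\begin{align*}
\frac12|\xi(0)-\xi_0|_{H_0}^2+\frac12\int_0^t\left(|\mu|_{Q_\tau}^2+|\nu|_{R_\tau}^2\right)\mathrm{d}\tau
\end{align*}
over trajectories of \eqref{eq:system} in $\R^m$ that end at $\xi$.
This is the value function of \cite{vGM}, written in state coordinates instead of error coordinates.
It has the form
\begin{align*}
V_t(\xi)=\tfrac12|\xi-a|_H^2+V_t(a),
\end{align*}
where $a$ is the Kalman--Bucy estimate in $\R^m$ and $H\succ0$ solves the associated Riccati equation.
We suppose that the condition number of $H$ is at most $\kappa$.

For $r\ge1$, an estimate $\hat\xi\in\calM$ is \emph{$r$-optimal} if $V_t(\hat\xi)\le r\min_{\calM}V_t$.
Global optimality in the sense of \cite{vGM} is the case $r=1$.
Since $V_t(a)\ge0$, it is sufficient that $|\hat\xi-a|_H^2\le r\min_{\xi\in\calM}|\xi-a|_H^2$.

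The projection $\Pi(a)$ is therefore $\kappa$-optimal.
This is the exact worst case whenever $\calM_0$ lies in a sphere about the origin and contains two orthogonal nonzero points $x,x'$, as $\Sph^3$ and $\SO(3)$ do.
To see this, let $H$ have eigenvalue $\kappa$ along $x$ and $1$ elsewhere, take $a=\varepsilon x$, and let $\varepsilon$ and $V_t(a)$ tend to zero.

\begin{remark}\label{rem:tracking}
Tracking a critical point has no such guarantee.
Take $\calM=\Sph^1$, $U=0$, $B=0$, $C=I$, $\xi_0=-e_1$, $y=e_1$ and $H_0=R=\diag(1,\kappa)$ with $\kappa\ge2$.
Then $V_t(\xi)=\frac12|\xi+e_1|_R^2+\frac t2|\xi-e_1|_R^2$.
The point $-e_1$ is critical on the circle for all time, with second derivative $(1+t)\kappa-2t\ge\kappa$.
The observer of \cite{vGM} is thus well defined and never moves, although $V_t(-e_1)/V_t(e_1)=t$.
This agrees with \cite[Theorem 4.1]{vGM}, which asserts only that the estimate is critical.
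\end{remark}

\subsection{The Threshold}

A \emph{test} consists of points $A_1,\dots,A_J\in\R^p$, finitely supported zero-mean random vectors $Z_1,\dots,Z_J$ in $\R^p$, and a positive number $w\ge\sum_j\E|Z_j|^2$.
Let $G_j$ be a zero-mean Gaussian vector with the covariance of $Z_j$, and put
\begin{align*}
D&:=k\sum_j\E\,d(A_j+Z_j)^2+w, &
F(s)&:=k\sum_j\E\,d(A_j+sG_j)^2+s^2w .
\end{align*}
The \emph{threshold} and the \emph{recoverable fraction} are
\begin{align}\label{eq:rho}
\rho(\calM_0,\kappa)&:=\sup_{\text{tests}}\ \min_{s\ge0}\frac{F(s)}{D}, &
\theta(\calM_0,\kappa)&:=\frac{\kappa-\rho}{\kappa-1}.
\end{align}
These definitions apply to any nonempty closed proper subset of $\R^p$, and are unchanged by translating or scaling it.

Applying \eqref{eq:square} to $z=Z_j$ and $x=\Pi(A_j+Z_j)-A_j$ gives $F(0)\le\kappa D$.
Taking $A_1\notin\calM_0$, $Z_1=0$ and $w\to0$ gives $\rho\ge1$.
Hence $1\le\rho\le\kappa$ and $0\le\theta\le1$.

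The following lemma links tests to the value function.
It moves a multiple of the identity out of the coupled quadratic, a device related to the diagonal splittings of mixed-integer programming \cite{FG}.
The proofs of all lemmas are in the Appendix.

\begin{lemma}\label{lem:split}
Suppose $I\preceq H\prec\kappa I$, and define
\begin{align*}
T&:=kH(\kappa I-H)^{-1}, & \calE(z)&:=k\sum_{i=1}^N d(a_i+z_i)^2+|z|_T^2 .
\end{align*}
Then $T\succeq I$, and
\begin{align*}
\tfrac k\kappa|\Pi(a+z)-a|_H^2&\le\calE(z)\quad\text{for all } z\in\R^m, &
\min_{z}\calE(z)&=\tfrac k\kappa\min_{\xi\in\calM}|\xi-a|_H^2 .
\end{align*}
\end{lemma}

\section{Observer Design}

The proposed observer keeps the linear filter for $(H,a)$.
Its estimate is $\Pi(a+z)$, where $z$ is a Gaussian perturbation whose mean and covariance are obtained from a semidefinite program.

\begin{theorem}\label{thm:design}
Let $\calM_0$ be admissible, let $\kappa>1$ be rational, and let $r>\rho(\calM_0,\kappa)$.
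There is a randomised polynomial-time algorithm that, given $(H,a)$ with $H$ of condition number at most $\kappa$, returns an $r$-optimal estimate with probability at least $2/3$.
\end{theorem}

\begin{proof}
Fix a small $\varepsilon>0$.
Constants in $O(\cdot)$ depend only on $p$ and $\kappa$.
Scale $H$ so that $I\preceq H\preceq\kappa I$, and replace it by $(1-2\varepsilon)H+\varepsilon(1+\kappa)I$.
This changes the quadratic form by a factor $1+O(\varepsilon)$ and places its spectrum in $[1+\varepsilon k,\kappa-\varepsilon k]$.
Lemma~\ref{lem:split} now applies with $T\preceq(\kappa/\varepsilon)I$, so $\sqrt\calE$ is Lipschitz with constant $\sqrt{k+\kappa/\varepsilon}$.
Writing $\calE_*=\min\calE$, it suffices to find $z$ with $\calE(z)\le(\rho+O(\varepsilon))\calE_*$.

Let $\delta=|a-\Pi(a)|$, and return $a$ if $\delta=0$.
Otherwise $\frac k\kappa\delta^2\le\calE_*\le k\delta^2$, and a minimiser of $\calE$ has norm at most $\sqrt k\,\delta$.
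Let $\Gamma\subset\R^p$ be a cubic grid of mesh $\varepsilon^2\delta/\sqrt N$ covering $[-\sqrt k\,\delta,\sqrt k\,\delta]^p$.
It has polynomially many points, and the Lipschitz bound gives $\min_{\Gamma^N}\calE\le(1+O(\varepsilon))\calE_*$.

Consider probability vectors $\varpi_1,\dots,\varpi_N$ on $\Gamma$ and a symmetric matrix $S\in\R^{m\times m}$ with diagonal blocks $S_{ii}$, and solve
\begin{gather*}
\text{minimise}\quad k\sum_i\sum_{x\in\Gamma}\varpi_i(x)\,d(a_i+x)^2+\langle T,S\rangle\\
\text{subject to}\quad \bar z_i=\sum_x\varpi_i(x)x,\qquad S_{ii}=\sum_x\varpi_i(x)xx^\top,\qquad S\succeq\bar z\bar z^\top .
\end{gather*}
Every $z\in\Gamma^N$ gives a feasible point of value $\calE(z)$.
The feasible set is convex and bounded, and independent uniform distributions give a strictly feasible point.
The ellipsoid method \cite{GLS} therefore finds a feasible point of value at most $(1+O(\varepsilon))\calE_*$ in polynomial time.

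Put $\Sigma=S-\bar z\bar z^\top$ and $w=\langle T,\Sigma\rangle$.
If $w=0$, each $\varpi_i$ is a point mass and we take $z=\bar z$.
Otherwise let $A_i=a_i+\bar z_i$, and let $\bar z_i+Z_i$ have law $\varpi_i$.
Since $w\ge\tr\Sigma=\sum_i\E|Z_i|^2$, this is a test, and the value of our feasible point is $D+|\bar z|_T^2$.
For $G\sim N(0,\Sigma)$,
\begin{align*}
\E\,\calE(\bar z+sG)=F(s)+|\bar z|_T^2 .
\end{align*}
A minimiser of $F$ satisfies $s^2w\le F(0)\le\kappa D$, and $\sqrt F$ is $\sqrt\kappa$-Lipschitz as a function of $s\sqrt w$.
Thus one of $O(1/\varepsilon)$ equally spaced values of $s$ has $F(s)\le(\rho+O(\varepsilon))D$.
As $\rho\ge1$, this value gives $\E\,\calE(\bar z+sG)\le(\rho+O(\varepsilon))\calE_*$.

By Markov's inequality, a sample is at most $1+\varepsilon$ times its mean with probability at least $\varepsilon/(1+\varepsilon)$.
Draw $O(1/\varepsilon)$ samples for each $s$ and keep the best.
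Polynomially many bits suffice in every step, because $\sqrt\calE$ is Lipschitz and $\log(1/\delta)$ is polynomially bounded.
\end{proof}

\section{A Matching Lower Bound}

The following lemma is implicit in \cite[Section 3]{BRS}.
For $\delta>0$, call a vector $b$ \emph{$\delta$-peaked} if $\|b\|_\infty\ge\delta$ and $|b|\le1/\delta$.

\begin{lemma}\label{lem:subspace}
For each $\delta\in(0,1)$ there is an integer $L$ such that it is NP-hard, given $n$ and a rational subspace $\calC\subseteq(\R^L)^n$, to distinguish the following cases.
\begin{itemize}
\item[(Y)] For some $c\in\calC$, every block $c_v$ is a standard basis vector.
\item[(N)] For every $c\in\calC$, fewer than $\delta n$ blocks are $\delta$-peaked.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:hard}
Let $\calM_0$ be admissible, let $\kappa>1$ be rational, and let $1\le r<\rho(\calM_0,\kappa)$.
Computing an $r$-optimal estimate at time $t=1$ is NP-hard.
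This holds for systems with $U=0$, $B=0$, $C=I$ and constant $R$ and $y$, whose Hessian has condition number below $\kappa$ at all times.
In particular, no randomised polynomial-time algorithm does so with probability $2/3$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{proof}
Choose a test with $F_*:=\min F>rD$, and put $\sigma^2=\sum_j\E|Z_j|^2$.
Then $\sigma>0$, since otherwise $F(0)\le D$.
Both $D$ and $F_*$ depend continuously on the test, because $F(s)\ge s^2w$ keeps the minimiser bounded.
We may therefore assume that all data are rational, that $w>\sigma^2$, and that the $Z_j$ are functions on one finite set $\Omega$ with the uniform measure.

For $b\in\R^L$, let $Z_j^1,\dots,Z_j^L$ be independent copies of $Z_j$ and define
\begin{align*}
\Psi(b):=k\sum_j\E\,d\Big(A_j+\sum_{\ell}b_\ell Z_j^\ell\Big)^2+w|b|^2 .
\end{align*}
Every standard basis vector has $\Psi=D$.
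Fix a small rational $\varepsilon>0$.
We claim that there is $\delta\in(0,\varepsilon)$, independent of $L$, such that
\begin{align}\label{eq:flat}
\Psi(b)\ge(1-\varepsilon)F_*\quad\text{whenever $b$ is not $\delta$-peaked.}
\end{align}
Any $b$ violating the inequality has $|b|^2\le F_*/w$.
If the claim failed, there would thus be a sequence of violating vectors with $\|b\|_\infty\to0$ and $|b|\to s$ for some $s\ge0$.
By the Lindeberg central limit theorem, $\sum_\ell b_\ell Z_j^\ell$ would converge in law to $sG_j$.
Since $d^2$ is continuous and non-negative, this gives $\liminf\Psi(b)\ge F(s)\ge F_*$, a contradiction.

Take an instance $\calC$ of Lemma~\ref{lem:subspace} for this $\delta$.
Use one copy of $\calM_0$ for each triple $(v,j,\omega)\in\{1,\dots,n\}\times\{1,\dots,J\}\times\Omega^L$, so that $N$ is a constant multiple of $n$.
Define the measurement $y$ and a linear map $\Phi:\calC\to\R^m$ by
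\begin{align*}
y_{v,j,\omega}&:=A_j, & (\Phi c)_{v,j,\omega}&:=\sum_\ell c_{v,\ell}Z_j(\omega_\ell).
\end{align*}
Independence gives $|\Phi c|^2=|\Omega|^L\sigma^2|c|^2$.
Let $P$ be the orthogonal projector onto $\Phi\calC$, which is rational and computable in polynomial time, and set
\begin{align*}
R:=\kappa(I-P)+\frac{\kappa w}{k\sigma^2+w}P .
\end{align*}
The eigenvalues of $R$ lie in $(1,\kappa]$ because $w>\sigma^2$.
Completing the square on the range of $P$ shows that
\begin{align*}
\tfrac k\kappa|x|_R^2=\min_{z\in\Phi\calC}\Big(k|x-z|^2+\frac{w}{\sigma^2}|z|^2\Big).
\end{align*}
Put $x=\xi-y$ and minimise over $\xi\in\calM$ first.
With $K:=\frac\kappa k n|\Omega|^L$, this yields
\begin{align}\label{eq:opt}
\min_{\xi\in\calM}|\xi-y|_R^2=K\min_{c\in\calC}\frac1n\sum_v\Psi(c_v).
\end{align}
In case (Y) this is at most $KD$.
In case (N) it is at least $K(1-\varepsilon)^2F_*$, by \eqref{eq:flat}.

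Finally, take $\xi_0=(\mathring\xi,\dots,\mathring\xi)$ and $H_0=\varepsilon R$.
Then
\begin{align}\label{eq:hardvalue}
2V_t(\xi)=\varepsilon|\xi-\xi_0|_R^2+t|\xi-y|_R^2,
\end{align}
and the Hessian is $(\varepsilon+t)R$.
Also $|y-\xi_0|_R^2\le KK_0$, where $K_0=k\sum_j|A_j-\mathring\xi|^2$ does not depend on $\varepsilon$.
By \eqref{eq:opt},
\begin{align*}
\text{(Y):}\ \ 2\min_\calM V_1&\le K\big((1+2\varepsilon)D+2\varepsilon K_0\big), &
\text{(N):}\ \ 2\min_\calM V_1&\ge K(1-\varepsilon)^2F_* .
\end{align*}
For small $\varepsilon$ the second bound exceeds $r$ times the first.
Evaluating $V_1$ at an $r$-optimal estimate then distinguishes the two cases.
\end{proof}

\begin{corollary}\label{cor:affine}
For every admissible orbit and every $\kappa>1$, one has $\rho=1$ if and only if $\calM_0$ is an affine subspace.
On powers of any other admissible orbit, globally optimal estimation is NP-hard, even for condition numbers arbitrarily close to one.
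\end{corollary}

\begin{proof}
If $\calM_0$ is affine, then $d^2$ is convex and $F(0)\le D$ by Jensen's inequality.
A closed convex orbit is affine, since the group acts transitively and preserves its relative interior.
It remains to treat a non-convex $\calM_0$.

By the Bunt--Motzkin theorem, some point has two nearest points in $\calM_0$.
Translate it to the origin.
By \eqref{eq:square}, the minimisers of $\psi(z)=k\,d(z)^2+|z|^2$ are the points $\frac k\kappa x$ with $x\in\calM_0$ nearest to the origin, and so they lie on a sphere.
Write two of them as $A\pm z$, and use the test $Z=\pm z$, $w=|z|^2$.
Then $D=\min\psi-|A|^2$ and $F(s)=\E\,\psi(A+sG)-|A|^2$.
For every $s\ge0$, the point $A+sG$ is almost surely off the sphere.
Hence $\min F>D$.
\end{proof}

\subsection{Dependence on the Gain Matrices}

The choice $B=0$ in Theorem~\ref{thm:hard} is not essential.
Let $B_t,Q_t$ be any gains with $B_tQ_t^{-1}B_t^\top\preceq qI$, possibly depending on earlier estimates, and let $V_t^q$ be the resulting value function.
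For $\tau\le t\le1$, a trajectory satisfies $|\xi(\tau)-\xi(t)|^2\le q\int_0^t|\mu|_Q^2$.
The triangle and Cauchy--Schwarz inequalities then give
\begin{align*}
V_t^q\le V_t\le(1+2\kappa q)V_t^q\quad\text{on }\R^m,
\end{align*}
where $V_t$ is given by \eqref{eq:hardvalue}.
The same inequalities hold for the Hessians.
For a small $q>0$ that is independent of $N$, the condition number stays below $\kappa$ on $[0,1]$, and evaluating $V_1$ at an estimate that is $r$-optimal for $V_1^q$ still distinguishes (Y) from (N).
On compact orbits, this covers the estimate-dependent input matrix of \cite[Section 4.1]{vGM} with a sufficiently small velocity covariance.

\section{Dependence on the Embedding Dimension}

Two lemmas are needed to evaluate \eqref{eq:rho}.
The first bounds $\theta$ from above by a Gaussian width.

\begin{lemma}\label{lem:centred}
Suppose $\calM_0$ lies in the unit sphere.
Let $X$ be a finitely supported zero-mean random point of $\calM_0$, and let $G$ be a zero-mean Gaussian vector with the same covariance.
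Then, for every $\kappa>1$,
\begin{align*}
\theta(\calM_0,\kappa)\le\Big(\E\max_{x\in\calM_0}\langle G,x\rangle\Big)^2 .
\end{align*}
\end{lemma}

The second says that the slopes of a convex function with small Gaussian mean lie close to a subspace of low dimension.
Its proof uses greedy selection in the manner of Dvoretzky and Rogers \cite{DR}.

\begin{lemma}\label{lem:width}
There are universal numbers $\lambda_n=(1+o(1))/\sqrt{2\ln n}$ with the following property.
Let $(u_j,b_j)\in\R^p\times[0,\infty)$ be finitely many pairs, one of which is $(0,0)$, and put $\beta=\E\max_j(\langle u_j,g\rangle-b_j)$.
For every $n\ge2$ there is an orthogonal projector $P$ of rank at most $2n$ such that
\begin{align*}
\langle u_j,x\rangle\le(\beta+b_j)\big(6|Px|+\lambda_n|x|\big)\quad\text{for all $j$ and all $x\in\R^p$.}
\end{align*}
\end{lemma}

\begin{theorem}\label{thm:law}
As $p\to\infty$, uniformly in $\kappa>1$,
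\begin{align*}
\inf_{\calM_0\subset\R^p\ \mathrm{admissible}}\theta(\calM_0,\kappa)=(2+o(1))\frac{\ln p}{p}.
\end{align*}
The same asymptotic value is attained by an orbit of $\SO(2)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Let $h=\lfloor p/2\rfloor$ and consider the admissible orbit
\begin{align*}
\calM_0=\{(\cos\phi,\sin\phi,\dots,\cos h\phi,\sin h\phi)\mid\phi\in\R\},
\end{align*}
with a zero coordinate appended if $p$ is odd.
Scale it to the unit sphere and let $X$ be uniform on $2h+1$ equally spaced angles.
Then $X$ has mean zero and covariance $I_{2h}/(2h)$.
Along the orbit, $\langle G,x\rangle$ is a trigonometric polynomial of degree $h$, with variance $1/(2h)$ at each angle.
By Bernstein's inequality, its maximum modulus is at most $(1-\pi h/n)^{-1}$ times its maximum modulus on $n=\lceil h\ln h\rceil$ equally spaced angles, for large $h$.
The latter has mean at most $\sqrt{\ln(2n)/h}$.
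Lemma~\ref{lem:centred} gives $\theta\le(2+o(1))\ln p/p$.

\emph{Lower bound.}
Fix $\eta\in(0,1)$, and put $s^2=2\ln p/p$ and $\varepsilon=(1-\eta)s^2$.
We show that $F(s)\le(\kappa-\varepsilon k)D$ for every test, once $p$ exceeds a bound depending only on $\eta$.
The surplus $w-\sum_j\E|Z_j|^2$ is harmless, because $s^2\le1\le\kappa-\varepsilon k$.
By additivity, it suffices to treat one pair $(A,Z)$ with $w=\E|Z|^2$.

Translate so that $A=0$.
Write $Z=\frac k\kappa Y$, let $\Sigma$ be the covariance of $Y$, and set
\begin{align*}
X&=\Pi(Z), & x_0&=\Pi(0), & \alpha&=\E|X|^2, & \gamma^2&=\E|X-Y|^2, & \sigma^2&=\E|Y|^2 .
\end{align*}
Identity \eqref{eq:square} and an expansion of the squared distance give
\begin{align*}
\tfrac\kappa kD&=\alpha+k\gamma^2, &
\tfrac\kappa kF(s)&=\E\min_{x\in\calM_0}\big(\kappa|x|^2-2sk\langle x,\Sigma^{1/2}g\rangle\big)+ks^2\sigma^2 .
\end{align*}
For $x=x_0$ and for each $x$ in the support of $X$, define
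\begin{align*}
u(x)&=2s\Sigma^{1/2}(x-x_0), & b(x)&=\tfrac\kappa k(|x|^2-|x_0|^2)\ge0 .
\end{align*}
Let $\beta$ be the mean in Lemma~\ref{lem:width} for these pairs, and put $W=\beta+\E\,b(X)$.
Restricting the minimum to these points gives
\begin{align*}
\tfrac\kappa kF(s)\le\kappa|x_0|^2-k\beta+ks^2\sigma^2=\kappa\alpha-kW+ks^2\sigma^2 .
\end{align*}
Since $\kappa-\varepsilon k\ge1$, it is enough to prove
\begin{align}\label{eq:goal}
W+\gamma^2\ge s^2\sigma^2+\varepsilon\alpha .
\end{align}

Suppose \eqref{eq:goal} fails along a sequence with $p\to\infty$, in which $\calM_0$, $\kappa$ and $Z$ may all vary.
It holds when $\alpha=0$, since then $\gamma=\sigma$, so we may scale to $\alpha=1$.
Using $\sigma\le1+\gamma$, its failure implies
\begin{align}\label{eq:fail}
\gamma&\to0, & W&\le(2-\eta+o(1))s^2 .
\end{align}
Apply Lemma~\ref{lem:width} with $n=\lceil p/\ln^2p\rceil$.

We first check that $\langle X-x_0,Y\rangle\to1$ in probability.
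The variable $|X|^2-|x_0|^2$ is non-negative and has mean at most $W$, so $|x_0|\to1$ and $|X|^2\to1$ in probability.
Also $\E|\langle X,Y-X\rangle|\le\gamma$, and hence $\langle X,Y\rangle\to1$ in probability.
The lemma gives $\E|u(X)|\le(6+\lambda_n)W$, while $|\E X|\le\gamma$ because $Y$ has mean zero.
Therefore
\begin{align*}
\big(\E\langle x_0,Y\rangle^2\big)^{1/2}=|\Sigma^{1/2}x_0|\le\sigma\gamma+\frac{\E|u(X)|}{2s}\to0,
\end{align*}
which completes the check.

Write $Y=\Sigma^{1/2}\tilde Y$ with $\E\tilde Y\tilde Y^\top\preceq I$, and put $\Lambda=6|P\tilde Y|+\lambda_n|\tilde Y|$.
Then
\begin{align*}
2s\langle X-x_0,Y\rangle&=\langle u(X),\tilde Y\rangle\le(\beta+b(X))\Lambda, &
\E\Lambda&\le6\sqrt{2n}+\lambda_n\sqrt p=\frac{1+o(1)}{s}.
\end{align*}
Take square roots of positive parts and apply the Cauchy--Schwarz inequality to obtain
\begin{align*}
(2-o(1))s\le\Big(\E\sqrt{2s\langle X-x_0,Y\rangle_+}\Big)^2\le W\,\E\Lambda .
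\end{align*}
Thus $W\ge(2-o(1))s^2$, which contradicts \eqref{eq:fail}.
\end{proof}

Appending zero coordinates to an orbit preserves all of its tests.
Theorem~\ref{thm:law} therefore also shows that, for each fixed admissible orbit, $\theta$ is bounded below by a positive constant independent of $\kappa$.

\section{Example: Attitude Estimation for Many Vehicles}

The attitudes of $N$ vehicles may be embedded as unit quaternions, $\calM_0=\Sph^3\subset\R^4$, as in \cite{CBO,vGM}, or as rotation matrices, as in \cite{AH}.
The two embeddings lead to different families of value functions, and their recoverable fractions fall on opposite sides of one half.

\begin{theorem}\label{thm:attitude}
For every $\kappa>1$ and $p\ge1$,
\begin{align*}
\frac12\le\theta(\Sph^{p-1},\kappa)\le\min\left\{\frac2\pi,\ 1-\frac\pi8+\frac1{\kappa-1}\right\}.
\end{align*}
For $\SO(3)\subset\R^{3\times3}$ and $\SE(3)\subset\R^{4\times4}$, one has $\theta\le16\pi^{-3}(\arctan\sqrt2)^2<0.471$.
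\end{theorem}

\begin{proof}
\emph{Lower bound for spheres.}
Here $d(x)^2=(|x|-1)^2$.
Consider one pair $(A,Z)$ of a test, with covariance $\Sigma$, and put $\sigma^2=\tr\Sigma$ and $\ell^2=|A|^2+\sigma^2$.
Since $\E|A+Z|\le\ell$,
\begin{align}\label{eq:sphereD}
\E\,d(A+Z)^2\ge(\ell-1)^2 .
\end{align}

The function $\varphi(x,x')=\E|x+x'g|$ on $[0,\infty)^2$ is convex, homogeneous, and non-decreasing in each argument.
Let $g'$ be an independent standard Gaussian vector, so that $c_0|x|=\E|\langle g',x\rangle|$.
Jensen's inequality in an eigenbasis of $\Sigma$ gives $\E|\Sigma^{1/2}g'|\ge c_0\sigma$.
A second use of Jensen's inequality gives
\begin{align}\label{eq:onedim}
c_0\,\E|A+sG|=\E\,\varphi\big(|\langle g',A\rangle|,\,s|\Sigma^{1/2}g'|\big)\ge c_0\,\varphi(|A|,s\sigma).
\end{align}

Now choose $s$ at random, with $s^{-2}$ chi-squared with four degrees of freedom.
Then $\E s^2=1/2$, and $sg$ has the Student density $\frac34(1+x^2)^{-5/2}$.
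It follows that
\begin{align*}
\E|x+sg|=\sqrt{1+x^2}-\frac1{2\sqrt{1+x^2}},
\end{align*}
because both sides are even, equal $1/2$ at zero, and have second derivative $\frac32(1+x^2)^{-5/2}$.
For $\ell>0$, homogeneity gives $\E\,\varphi(|A|,s\sigma)=\ell-\sigma^2/(2\ell)$, and \eqref{eq:onedim} yields
\begin{align*}
\E\,d(A+sG)^2\le(\ell-1)^2+\sigma^2\Big(\frac1\ell-\frac12\Big).
\end{align*}
Combining this with \eqref{eq:sphereD} and $\sigma\le\ell$,
\begin{align*}
&\Big(1+\frac k2\Big)\big(k\,\E\,d(A+Z)^2+\sigma^2\big)-\Big(k\,\E\,d(A+sG)^2+\frac{\sigma^2}2\Big)\\
&\qquad\ge\frac{k^2}2(\ell-1)^2+\sigma^2\Big(\frac12+k-\frac k\ell\Big)
\ge\frac{\sigma^2}2\Big(1+k-\frac k\ell\Big)^2\ge0 .
\end{align*}
The left side is also non-negative when $\ell=0$.
Summing over the pairs and including the surplus in $w$ gives $\E F(s)\le(1+k/2)D$.
Hence $\rho\le(1+\kappa)/2$, that is, $\theta\ge1/2$.

\emph{Upper bounds for spheres.}
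Lemma~\ref{lem:centred} with $X=\pm e_1$ gives $\theta\le2/\pi$.
For the other bound, put $v=(4/\pi-1)/n$.
Use one pair $A=0$, $Z=\pm e_1$, together with $n$ pairs in which $A=\sqrt{1-v}\,e_1$ and $A+Z\in\{\pm e_1\}$.
Each of the latter has $\E|Z|^2=v$, so we may take $w=4/\pi$, and then $D=4/\pi$.
For this test,
\begin{align*}
F(s)/k\ge1-2c_0s+s^2+n\,\E\big(|\sqrt{1-v}+s\sqrt v\,g|-1\big)^2 .
\end{align*}
The minimisers of $F$ satisfy $s^2\le\kappa$.
Let $n\to\infty$ along a subsequence on which they converge to some $s$.
By Fatou's lemma, the lower limit of the last term is at least $(4/\pi-1)s^2$.
Thus $\liminf\min F/k\ge1-2c_0s+4s^2/\pi\ge1/2$.
This proves $\rho\ge\pi k/8$, which is the stated bound.

\emph{Rotation matrices and poses.}
Scale $\SO(3)$ by $1/\sqrt3$, and let $\sqrt3X$ be uniform on the four diagonal rotations $O_1,\dots,O_4$.
Then $X$ has mean zero and $G=\diag(g)/\sqrt3$.
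The diagonal of any rotation is a convex combination of the diagonals of the $O_j$, whose weights are the squared entries of its quaternion.
The width in Lemma~\ref{lem:centred} is therefore $\frac13\E\max_j\langle\diag(g),O_j\rangle$.
These four variables have variance $3$ and covariance $-1$.
They have the law of $2(g_j-\bar g)$, where $g_1,\dots,g_4$ are independent standard Gaussians with average $\bar g$.
The classical value $\E\max_{j\le4}g_j=6\pi^{-3/2}\arctan\sqrt2$ gives the bound.
As a set, $\SE(3)$ is isometric to $\SO(3)\times\R^3$, so it admits the same test.
\end{proof}

\begin{remark}\label{rem:nesterov}
For $\calM_0=\{\pm1\}$, $a=0$ and $I\preceq H\preceq\kappa I$, Nesterov's algorithm \cite{Nesterov} applied to $\kappa I-H$ recovers the fraction $2/\pi$.
Theorem~\ref{thm:attitude} gives $\theta<2/\pi$ for $\kappa\ge36$.
The estimation problem thus has a strictly larger threshold than its homogeneous version.
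\end{remark}

\section{Conclusion}

This paper identifies the best energy ratio that can be guaranteed in polynomial time on powers of an admissible orbit, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
Under this assumption, exact optimality is available only on affine orbits, and a perturbed projection approaches the best possible ratio on all others.
It removes a fraction arbitrarily close to $\theta$ of the excess allowed by ordinary projection, where $\theta\ge1/2$ for quaternions and $\theta=(2+o(1))\ln p/p$ for the worst orbits in $\R^p$.
The lower bounds concern worst-case measurements and output gains that couple many vehicles, and they do not apply to a single vehicle.
The value of \eqref{eq:rho} for the sphere is bounded here but not evaluated exactly.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
An eigenvalue $\lambda\in[1,\kappa)$ of $H$ corresponds to the eigenvalue $\tau=k\lambda/(\kappa-\lambda)\ge1$ of $T$.
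For scalars,
\begin{align*}
\min_z\big(k(x-z)^2+\tau z^2\big)=\frac{k\tau}{k+\tau}x^2=\frac k\kappa\lambda x^2 .
\end{align*}
Hence $\frac k\kappa|\xi-a|_H^2=\min_z\big(k|\xi-a-z|^2+|z|_T^2\big)$ for every $\xi\in\R^m$.
Taking $\xi=\Pi(a+z)$ gives the inequality.
Minimising over $\xi\in\calM$ and exchanging the two minima gives the equality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subspace}]
We follow \cite[Section 3.3]{BRS}.
A label cover instance is a regular graph with $n$ vertices and edge set $E$, together with maps $\phi_{ev}:\{1,\dots,L\}\to\{1,\dots,L'\}$ for each edge $e$ and endpoint $v$.
A labelling $(i_v)$ satisfies $e=uv$ if $\phi_{eu}(i_u)=\phi_{ev}(i_v)$.
The smooth label cover theorem (\cite{GRSW}, as stated in \cite[Theorem 2.1]{BRS}) says the following.
For all $\zeta,\gamma>0$ there are $L,L'$, and an integer $\tau$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those in which every labelling satisfies fewer than $\zeta|E|$ edges.
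Moreover, the instances have these properties.
\begin{itemize}
\item Every fibre of every map $\phi_{ev}$ has at most $\tau$ elements.
\item For every $v$ and $i\ne i'$, at most a fraction $\gamma$ of the edges at $v$ have $\phi_{ev}(i)=\phi_{ev}(i')$.
\item For every $\delta>0$, any $\delta n$ vertices span at least $\delta^2|E|/2$ edges.
\end{itemize}
Choose $\zeta=\delta^{10}/64$, then $M=16\tau^2/\delta^4$ and $\gamma=\delta^2/(4M^2)$.
Let $\calC$ be defined by
\begin{align*}
\sum_{i\in\phi_{eu}^{-1}(j)}c_{u,i}=\sum_{i\in\phi_{ev}^{-1}(j)}c_{v,i}\qquad\text{for all $e=uv$ and all $j$.}
\end{align*}
A satisfying labelling gives (Y).

Suppose (N) fails for some $c\in\calC$.
For each $\delta$-peaked block, the set $S_v=\{i:|c_{v,i}|\ge\delta/(4\tau)\}$ has at most $M$ elements.
At most $\gamma M^2|E|$ edges have a peaked endpoint $v$ at which $\phi_{ev}$ is not injective on $S_v$.
So at least $\delta^2|E|/4$ edges $e=uv$ have two peaked endpoints, with both maps injective on these sets.

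For such an edge, choose $i$ with $|c_{u,i}|\ge\delta$.
The sum over its fibre has modulus at least $3\delta/4$, and hence so does the matching sum at $v$.
The fibre at $v$ contains at most one element of $S_v$, and its other entries contribute at most $\delta/4$.
It therefore contains an entry of modulus at least $\delta/2$.
Label each peaked vertex uniformly at random among its at most $4/\delta^4$ entries of modulus at least $\delta/2$.
The expected number of satisfied edges is at least $(\delta^8/16)(\delta^2|E|/4)=\zeta|E|$.
Thus (N) holds whenever every labelling satisfies fewer than $\zeta|E|$ edges.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:centred}]
Let $W$ denote the expected maximum.
Use the test $A=0$, $Z=\frac k\kappa X$, $w=k^2/\kappa^2$.
Then $d(Z)=1/\kappa$, so $D=k/\kappa$.
With $\tau=sk/\kappa$,
\begin{align*}
F(s)=k(1-2\tau W+\tau^2)+\tau^2\ge k-k^2W^2/\kappa .
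\end{align*}
Hence $\rho\ge\kappa-kW^2$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Put $f(x)=\max_j(\langle u_j,x\rangle-b_j)\ge0$.
If $\beta=0$, then every $u_j$ vanishes and there is nothing to prove.
Otherwise define $v_j=u_j/(\beta+b_j)$ and $h(x)=\max_j\langle v_j,x\rangle\ge0$.
From $\langle u_j,x\rangle\le f(x)+b_j$ we obtain
\begin{align}\label{eq:hf}
h\le\max\{1,f/\beta\},
\end{align}
and so $\E h(g)\le2$.

Select vectors from the $v_j$ one at a time, each as far as possible from the span of its predecessors.
Let $d_1\ge d_2\ge\cdots$ be these distances, with $d_i=0$ once the span is exhausted.
In the Gram--Schmidt basis, the inner product of the $i$th selected vector with $g$ is $d_ig_i$ plus a combination of $g_1,\dots,g_{i-1}$.
Shifting a centred Gaussian cannot increase the probability of a symmetric interval.
Conditioning successively therefore gives
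\begin{align*}
d_nm_n\le\E\max\{h(g),h(-g)\}\le4,\qquad m_n:=\E\max_{i\le n}|g_i|=(1+o(1))\sqrt{2\ln n}.
\end{align*}
In particular, $|v_j|\le d_1\le4/c_0<6$.

Let $P'$ project onto the orthogonal complement of the first $n$ selected vectors, and put $\bar h=\E h(P'g)$.
The function $h\circ P'$ is $d_n$-Lipschitz, so $h(P'g)$ has variance at most $d_n^2$ by the Gaussian Poincar\'e inequality.
Jensen's inequality gives $\E f(P'g)\le\beta$.
If $\bar h>1$, then \eqref{eq:hf} and Chebyshev's inequality yield
\begin{align*}
\bar h\le1+\Pr\{h(P'g)\le1\}\le1+\frac{d_n^2}{(\bar h-1)^2}.
\end{align*}
Thus $\bar h\le1+d_n^{2/3}$ in all cases.
Applying the conditioning argument to the projections of the next $n$ selected vectors gives
\begin{align*}
d_{2n}m_n\le\E\max\{h(P'g),h(-P'g)\}\le\bar h+d_n .
\end{align*}
Consequently $d_{2n}\le\lambda_n:=\big(1+(4/m_n)^{2/3}+4/m_n\big)/m_n$.
Let $P$ project onto the span of the first $2n$ selected vectors.
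Then $|Pv_j|\le6$ and $|v_j-Pv_j|\le\lambda_n$ for every $j$, and the result follows.
\end{proof}

\end{document}
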